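# Beyond Non-Expansion: A Converse to the Policy Improvement Theorem for Shift-Invariant Soft-Greedy Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft-greedy operators such as mellowmax and resmax are non-expansions, which makes value iteration converge. For policy iteration, the available convergence conditions are only sufficient. In this work, we find the exact condition. We allow any measurable rule that turns action gaps into a policy and a locally bounded reward bonus, and that favors higher values at least somewhere. We prove that tabular policy iteration with such a rule, at any fixed step size in $(0,1]$, converges on all finite discounted MDPs if and only if the policy is greedy for a convex regularizer and the bonus is minus that regularizer. Every other rule has a cycle of period three on some MDP with discount close to one. If action-values are summed instead, as in natural policy gradient, the values always converge exactly when the policy map is monotone and the bonus is constant. In both cases, convergence on all MDPs is equivalent to policy improvement on all MDPs. It follows that, without a bonus, policy iteration with softmax, mellowmax or resmax can cycle at every temperature. Resmax is repaired by a closed-form bonus, unique up to a constant. With three or more actions, no bonus repairs mellowmax.

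## 1 Introduction

Control algorithms in reinforcement learning alternate between estimating action-values and making the policy greedier. When the greedy step is softened to allow exploration, the usual convergence arguments may no longer apply. This has motivated a search for soft-greedy operators that respond to the size of the action-values and are still sound.

The standard test of soundness is non-expansion, which ensures that one-step backups converge (Littman & Szepesvári, 1996). Softmax fails this test. Mellowmax passes it, but its policy requires root finding (Asadi & Littman, 2017). Miahi et al. (2023) introduced resmax, based on the inverse gap weighting of Abe & Long (1999), and showed that it passes with a closed-form policy. Non-expansion, however, concerns a single backup. It does not settle what happens when each soft policy is fully evaluated, as in policy iteration.

Several sufficient conditions are known for that setting. The policy improvement theorem covers greedy policies (Howard, 1960) and $\varepsilon$-greedy policies (Sutton & Barto, 2018, Section 5.4). It covers softmax when evaluation includes an entropy bonus (Haarnoja et al., 2018), and extends to other convex regularizers (Geist et al., 2019). Related guarantees hold when past action-values are averaged or summed (Agarwal et al., 2021; Cen et al., 2022; Zhan et al., 2023; Nanda & Chen, 2026). Perkins & Precup (2002) take a different route, and obtain convergence without improvement for policy maps with a small enough Lipschitz constant. Negative results concern particular operators, such as softmax in value iteration (Asadi & Littman, 2017) and the minimax operator in policy iteration for games (van der Wal, 1978). This literature leaves open whether some other operator converges on every MDP for a different reason.

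In this work, we show that no other shift-invariant soft-greedy rule does. The rules for which policy iteration always converges are exactly those of regularized MDPs. We assume no continuity, monotonicity or variational form, and we obtain the convex regularizer from convergence alone. The sufficiency half of our theorem follows familiar arguments. The necessity half is, to our knowledge, new.

The proof has two parts. We first show that a rule either satisfies a linear maximum principle at a single state, or can be assembled into an MDP on which it cycles. We then show that any such maximum principle forces policy improvement. Afterwards we apply the result to the standard operators, and give a version for noisy evaluation with decaying step sizes under additional assumptions.

**Remark:** Miahi et al. (2023, Section 5) state that approximate policy iteration with resmax has a unique limit, appealing to Theorem 1 of Perkins & Precup (2002). That theorem requires the Lipschitz constant of the policy map to lie below a threshold that depends on the MDP. Our results show that the statement fails without this restriction, even with tabular features and strictly positive transition probabilities. The non-expansion property of resmax is unaffected.

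## 2 Background

We consider MDPs with finitely many states, $A\ge2$ actions in each state, expected rewards $r(s,a)\in\mathbb R$, transition probabilities $P$ and discount $\gamma\in[0,1)$. The number $A$ is fixed throughout. We write $\Delta$ for the probability simplex in $\mathbb R^A$ and $\mathbf 1$ for an all-ones vector.

A **soft-greedy rule** is a pair of Borel maps: a policy $\pi:\mathbb R^A\to\Delta$, and a bonus $b:\mathbb R^A\to\mathbb R$ that is bounded on bounded sets. We require two properties.

- *Shift invariance.* Both $\pi(q)$ and $b(q)$ are unchanged when a multiple of $\mathbf 1$ is added to $q$.
- *Some preference for higher values.* We have $\langle\pi(q')-\pi(q),q'-q\rangle>0$ for at least one pair $q,q'$.

The policy is *monotone* if this inner product is nonnegative for all pairs. Ordinary on-policy evaluation corresponds to $b=0$.

Our examples are $\varepsilon$-greedy with $\varepsilon<1$ and the following three policies.

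- **Softmax** takes $\pi(q)_a\propto e^{q_a/\tau}$.
- **Mellowmax** takes $\pi(q)_a\propto e^{\beta(q)q_a}$, where $\beta(q)$ is chosen so that $\langle\pi(q),q\rangle=\omega\log\big(\frac1A\sum_ae^{q_a/\omega}\big)$.
- **Resmax** computes the gaps $\delta_a\doteq\max q-q_a$ and gives each action probability $\varphi(\delta_a)$, where $\varphi(\delta)\doteq1/(A+\delta/\eta)$. The remaining probability is shared equally by the greedy actions.

The temperatures $\tau,\omega,\eta$ are positive and finite.

A rule defines an affine backup $L_q$ and an operator $\Psi$:

$$L_q(x)\doteq\langle\pi(q),x\rangle+b(q),\qquad\Psi(q)\doteq L_q(q).$$

When $b=0$, $\Psi$ is the usual soft-greedy operator. It is a *non-expansion* if $|\Psi(q)-\Psi(q')|\le\|q-q'\|_\infty$.

Soft policy iteration keeps a table $q_k$, with one row $q_k(s)\in\mathbb R^A$ per state. It evaluates the current policy by finding the unique solution of

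$$v_k(s)=L_{q_k(s)}(x_k(s)),\qquad x_k(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)\,v_k(s').\tag{1}$$

It then updates the table by

$$q_{k+1}=q_k+\alpha(x_k-\rho q_k).\tag{2}$$

We study two versions.

- **Averaging:** $\rho=1$ and $\alpha\in(0,1]$. The choice $\alpha=1$ is ordinary policy iteration.
- **Accumulating:** $\rho=0$ and $\alpha>0$. With softmax and $b=0$, this is natural policy gradient.

## 3 The Convergent Rules

We call a rule **regularized-greedy** if there is a convex function $\Omega:\Delta\to\mathbb R\cup\{+\infty\}$ such that, for all $q$,

$$\pi(q)\in\operatorname*{argmax}_{p\in\Delta}\{\langle p,q\rangle-\Omega(p)\},\qquad b(q)=-\Omega(\pi(q)).$$

This is equivalent to

$$L_{q'}(q)\le L_q(q)\qquad\text{for all }q,q'.\tag{3}$$

The definition gives Equation 3 by taking $p=\pi(q')$. Conversely, assume Equation 3 and set $\Omega(p)\doteq\sup_x\{\langle p,x\rangle-\Psi(x)\}$. We have $\langle\pi(q),x\rangle-\Psi(x)\le-b(q)$, with equality at $x=q$, so $\Omega(\pi(q))=-b(q)$. Also $\langle p,q\rangle-\Omega(p)\le\Psi(q)$ for every $p$, with equality at $p=\pi(q)$.

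Under Equation 3, $\Psi$ is a maximum of affine functions with slopes in $\Delta$. It is therefore convex, order-preserving and a non-expansion. In particular, the equation $q=r+\gamma P\Psi(q)$, with $\Psi$ applied to each row, has a unique solution $q^*$.

**Theorem 3.1.** *Fix a soft-greedy rule, one of the two updates, and a step size $\alpha$. The following are equivalent.*

*(a) On every finite discounted MDP and from every $q_0$, the values $v_k$ converge.*

*(b) On every finite discounted MDP and from every $q_0$, we have $v_{k+1}\ge v_k$ for all $k$.*

*(c) For averaging, the rule is regularized-greedy. For accumulating, $\pi$ is monotone and $b$ is constant.*

*If these conditions hold, then under averaging $q_k\to q^*$. If they fail, then for every $\gamma$ sufficiently close to one there are an MDP and an initial table for which $v_k$ has period exactly three. This MDP has rewards in $\{-1,0,1\}$ and strictly positive transition probabilities.*

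Condition (c) does not involve $\alpha$. Thus no small constant step size, chosen independently of the MDP, makes a failing rule sound. The next two sections prove the theorem.

## 4 A Rule Without a Maximum Principle Cycles

We begin with what a single state would experience during a cycle. A **pattern** is any triple $q_0,q_1,q_2\in\mathbb R^A$, with indices read modulo three. Its inputs and outputs are

$$x_k\doteq\rho q_k+\frac{q_{k+1}-q_k}{\alpha},\qquad y_k\doteq L_{q_k}(x_k).$$

The input $x_k$ moves the row from $q_k$ to $q_{k+1}$, and $y_k$ is the state value at that step. We view $y=(y_0,y_1,y_2)$ and $x(a)=(x_0(a),x_1(a),x_2(a))$ as signals in $\mathbb R^3$.

Let $E\doteq\{c\in\mathbb R^3:c_0+c_1+c_2=0\}$. The rule has a **maximum principle** if some nonzero $c\in E$ satisfies

$$\langle c,y\rangle\le\max_a\,\langle c,x(a)\rangle\qquad\text{for every pattern.}\tag{4}$$

If there is no such $c$, then in each direction of oscillation some pattern has an output larger than all of its inputs. We use these gains to offset the discount.

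*Property* 4.1. If the rule has no maximum principle, then it has the cycles described in Theorem 3.1.

*Proof.* Adding a constant to $b$ changes neither Equation 4 nor the sequence of policies, and it shifts all values by one constant. We may therefore assume $b(0)=0$.

**Choosing the signals.** For each unit vector $c\in E$, some pattern has $\min_a\langle c,y-x(a)\rangle>0$. This expression is continuous in $c$, and the unit circle is compact. Hence there are finitely many patterns and a number $\epsilon>0$ such that, for each unit $c\in E$, one of them satisfies

$$\langle c,y-x(a)\rangle\ge\epsilon\qquad\text{for all }a.$$

Let $D$ be the largest value of $\|y-x(a)\|_2$ among these patterns, and set $M\doteq D^2/\epsilon$.

Take $n$ equally spaced unit vectors $c^1,\dots,c^n\in E$. Create one state for each, and assign to state $i$ a pattern as above for $c^i$, with signals $x^i(a)$ and $y^i$. We want the value and action-value signals of state $i$ to be

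$$V(i)\doteq Mc^i,\qquad X(i,a)\doteq V(i)+x^i(a)-y^i.$$

The orthogonal projection of $X(i,a)$ onto $E$ has squared length at most

$$M^2-2M\epsilon+D^2=M^2-D^2.$$

The inradius of the polygon with vertices $V(1),\dots,V(n)$ tends to $M$ as $n$ grows. Fix $n$ large enough that all these projections lie strictly inside the polygon.

Add two states $+$ and $-$, with constant signals $V(\pm)\doteq\pm R\mathbf 1$ and $X(\pm,a)\doteq V(\pm)$. Give their actions rewards $\pm1$, and give all other actions reward $0$. The convex hull of the $n+2$ value signals is a double pyramid over the polygon. For $R$ large enough, its interior contains $X(s,a)-r(s,a)\mathbf 1$ for every state and action.

**Choosing the transitions.** For every $\gamma$ close enough to one, the finitely many points $(X(s,a)-r(s,a)\mathbf 1)/\gamma$ are still interior. An interior point of the convex hull of a finite set is a convex combination of all its members with positive weights. Taking these weights as transition probabilities gives

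$$X(s,a)=r(s,a)\mathbf 1+\gamma\sum_{s'}P(s'|s,a)\,V(s').\tag{5}$$

**Checking the cycle.** Initialize state $i$ at the first vector of its pattern, and states $\pm$ at zero. Suppose that at iteration $k$ each row agrees, up to a multiple of $\mathbf 1$, with its pattern vector $q^i_k$, or with zero for states $\pm$. By shift invariance, the backup at state $i$ is $L_{q_k^i}$, and

$$L_{q_k^i}(X_k(i,\cdot))=L_{q_k^i}(x_k^i)+V_k(i)-y_k^i=V_k(i).$$

The corresponding identity holds at states $\pm$ because $b(0)=0$. Together with Equation 5, this shows that $(V_k,X_k)$ solves Equation 1, so it is the evaluation at iteration $k$.

Finally, $X_k(i,\cdot)$ differs from $x_k^i$ by a multiple of $\mathbf 1$. Equation 2 therefore produces $q^i_{k+1}$ up to such a multiple, and the rows at $\pm$ remain multiples of $\mathbf 1$. By induction, $v_k=V_{k\bmod3}$ for all $k$. The signal $Mc^i$ is not constant, so the period is exactly three. $\square$

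Building an instance around a prescribed cycle has also been used to prove non-convergence in optimization (Goujaud et al., 2023). Here shift invariance makes the construction possible: the large common signal $Mc^i$ is invisible to the policy.

## 5 A Maximum Principle Forces Improvement

For greedy policy iteration, Equation 4 holds with $c=(1,-1,0)$. For a general rule we do not know $c$. We also cannot assume smoothness, since $\varepsilon$-greedy, and resmax with $A\ge3$, are discontinuous at ties. The next property handles both difficulties.

*Property* 5.1. Suppose the rule has a maximum principle. For $q,d\in\mathbb R^A$ and $u\in\mathbb R$, define

$$q(u)\doteq q+ud,\qquad g(u)\doteq\langle\pi(q(u)),d\rangle,\qquad f(u)\doteq L_{q(u)}(\rho q(u)).$$

Then $g$ is nondecreasing and $f(1)-f(0)=\rho\int_0^1g(u)\,du$.

*Proof.* Let $c$ satisfy Equation 4.

**Step 1: an inequality on the line.** For any pattern,

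$$\sum_kc_kx_k=\sum_ke_kq_k,\qquad e_k\doteq\rho c_k+\frac{c_{k-1}-c_k}{\alpha}.$$

The vector $e$ lies in $E$. The cyclic shift rotates $E$ by $120$ degrees, so $e$ and $c$ are linearly independent. Choose $t\in E$ with $\langle e,t\rangle=0$ and $\langle c,t\rangle=1$, and put $m_k\doteq c_k(t_{k+1}-t_k)/\alpha$. Then

$$\sum_km_k=\langle e,t\rangle-\rho\langle c,t\rangle=-\rho.$$

For the pattern $q_k=q(u+t_kh)$, we have $\sum_ke_kq_k=0$. Equation 4 becomes

$$\sum_{k=0}^2\big[c_kf(u+t_kh)+hm_k\,g(u+t_kh)\big]\le0\qquad\text{for all }u,h\in\mathbb R.\tag{6}$$

**Step 2: a sign common to all lines.** There is an index $j$ with $c_j\ne0$ such that $t_j$ is strictly above both other entries of $t$ or strictly below both. If the entries of $t$ are distinct, this holds because there are two extreme entries and $c$ has at most one zero. If two entries coincide, take $j$ to be the remaining index. Then $1=\langle c,t\rangle=c_j(t_j-t_{j+1})$, so $c_j\ne0$. In either case $m_j\ne0$.

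For a polynomial $F$, define

$$\Lambda(F)\doteq\sum_k\big[\rho c_kF(t_k)+m_kF'(t_k)\big].$$

This functional vanishes on affine polynomials. It is not identically zero: by Hermite interpolation, we can set $F'(t_j)=1$ and make all other values and derivatives in the sum vanish.

Let $N\ge2$ be the least integer with $\Lambda(u^N)\ne0$, and set $\sigma\doteq-\operatorname{sign}\Lambda(u^N)$. Neither $N$ nor $\sigma$ depends on $q$ or $d$.

**Step 3: smoothing.** The function $g$ is bounded, $f$ is locally bounded, and both are Borel. Let $G(u)\doteq\int_0^ug$. Let $f_\epsilon,g_\epsilon,G_\epsilon$ be the convolutions of these functions with a smooth probability density supported in $[-\epsilon,\epsilon]$. Averaging Equation 6 over $u$ shows that it also holds for $f_\epsilon,g_\epsilon$.

The left side is then smooth in $h$, nonpositive, and zero at $h=0$. Its derivative there must vanish, which gives $f_\epsilon'=\rho g_\epsilon$. Thus $f_\epsilon-\rho G_\epsilon$ is constant. Letting $\epsilon\to0$ gives $f=\rho G+C$ almost everywhere, for a constant $C$.

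Substituting for $f_\epsilon$ in Equation 6 and expanding in $h$ yields

$$\Lambda(u^N)\,G_\epsilon^{(N)}(u)\,\frac{h^N}{N!}+O(|h|^{N+1})\le0.$$

Hence $\sigma G_\epsilon^{(N)}\ge0$ everywhere. If $N=2$, then $\sigma G_\epsilon$ is convex. If $N\ge3$, then $\sigma g_\epsilon^{(N-3)}$ is convex on $\mathbb R$. It is also bounded, because $g$ is bounded, so it is constant. Then $g_\epsilon$ is a bounded polynomial, so it too is constant, and again $\sigma G_\epsilon$ is convex.

Letting $\epsilon\to0$ shows that $\sigma G$ is convex. Outside a null set $Z$, we have both $f=\rho G+C$ and $g=G'$.

**Step 4: the exceptional points.** Fix any $u_0$ and any index $i$. Apply Equation 6 with $u=u_0-t_ih$, so that the three arguments are $u_0+(t_k-t_i)h$. For almost every $h$, those different from $u_0$ avoid $Z$. Letting $h\to0$ through such values gives

$$\Big(\sum_{k:\,t_k=t_i}c_k\Big)\big(f(u_0)-\rho G(u_0)-C\big)\le0.$$

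Over the distinct values of $t_i$, the sums in parentheses add to zero, and one of them is $c_j\ne0$. They therefore take both signs. It follows that $f=\rho G+C$ everywhere, which proves the integral identity.

Now take $i=j$. The other two arguments lie on the same side of $u_0$, and the sign of $h$ selects that side. Let $g^\circ$ be the one-sided derivative of $G$ on that side. As $h\to0$ through values for which these two arguments avoid $Z$, the left side of Equation 6 equals

$$\rho g^\circ h+\Big(\sum_km_k\Big)g^\circ h+hm_j\big(g(u_0)-g^\circ\big)+o(h)=hm_j\big(g(u_0)-g^\circ\big)+o(h).$$

The number $hm_j$ has the sign of $c_j$ when the other arguments are on the right, and the opposite sign when they are on the left. Therefore

$$c_j\big(g(u_0)-G'_+(u_0)\big)\le0\le c_j\big(g(u_0)-G'_-(u_0)\big).$$

So $g(u_0)$ lies between the two one-sided derivatives of $G$. Since $\sigma G$ is convex, $\sigma g$ is nondecreasing on all of $\mathbb R$.

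The same $\sigma$ works for every line. A soft-greedy rule has $g(1)>g(0)$ on at least one line, so $\sigma=1$. $\square$

We can now complete the classification.

*Proof of Theorem 3.1.* Suppose the rule has a maximum principle, and apply Property 5.1. For averaging,

$$L_{q+d}(q+d)-L_q(q+d)=f(1)-f(0)-g(0)=\int_0^1\big(g(u)-g(0)\big)du\ge0,$$

which is Equation 3. For accumulating, $f(u)=b(q+ud)$, so $b$ is constant, and $g(1)\ge g(0)$ says that $\pi$ is monotone. In both cases (c) holds.

Consequently, if (c) fails, there is no maximum principle, and Property 4.1 gives a cycle. A sequence of period three is neither convergent nor nondecreasing, so (a) and (b) fail.

Now assume (c). Fix a state, and let $F\doteq L_{q_{k+1}(s)}-L_{q_k(s)}$, an affine function. We claim that $F(x_k(s))\ge0$.

- For averaging, Equation 3 gives $F(q_{k+1}(s))\ge0\ge F(q_k(s))$. The claim follows because $q_{k+1}=(1-\alpha)q_k+\alpha x_k$.
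- For accumulating, $x_k=(q_{k+1}-q_k)/\alpha$, and the claim is monotonicity of $\pi$.

Thus one evaluation backup for $q_{k+1}$, applied to $v_k$, gives at least $v_k$. Iterating this order-preserving contraction yields $v_{k+1}\ge v_k$, which is (b).

The bonus is bounded above. It is constant for accumulating, and $b(q)=L_q(0)\le L_0(0)$ for averaging. The values are therefore bounded above, which gives (a).

Under averaging, $x_k$ then converges to some $x_\infty$, and Equation 2 gives $q_k\to x_\infty$. Moreover,

$$v_k(s)=\Psi(q_k(s))+\langle\pi(q_k(s)),\,x_k(s)-q_k(s)\rangle.\tag{7}$$

Taking limits gives $x_\infty=r+\gamma P\Psi(x_\infty)$, so $x_\infty=q^*$. $\square$

## 6 Resmax Can Be Repaired

In this section, a rule is *sound* if it satisfies Theorem 3.1 for averaging. The table summarizes the consequences.

| Policy | Non-expansion with $b=0$ | Sound with $b=0$ | Sound bonus, up to a constant |
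|---|---|---|---|
| $\varepsilon$-greedy | yes | yes | zero |
| Softmax | no | no | $\tau$ times the entropy |
| Mellowmax, $A\ge3$ | yes | no | none |
| Resmax | yes | no | Equation 8 |

### 6.1 Policies Without a Bonus

*Property* 6.1. A rule with $b=0$ is sound if and only if there is a compact convex set $K\subseteq\Delta$ such that $\pi(q)\in\operatorname{argmax}_{p\in K}\langle p,q\rangle$ for all $q$. With $b=0$, softmax, mellowmax and resmax are unsound at every temperature.

*Proof.* With $b=0$, Equation 3 says that $\pi(q)$ maximizes $\langle p,q\rangle$ over the range of $\pi$. Take $K$ to be the closed convex hull of that range. The converse is immediate.

Such a rule satisfies $\Psi(uq)=u\Psi(q)$ for $u>0$. For each of the three named policies, $\Psi(uq)/u\to\max q$ as $u\to\infty$, so soundness would force $\Psi(q)=\max q$. This is false for nonconstant $q$, because every action has positive probability. $\square$

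With two actions, $K$ is an interval. A sound policy without a bonus then depends, away from ties, only on which action is better. If it treats the two actions symmetrically, it is $\varepsilon$-greedy.

### 6.2 The Bonus Is Determined by the Policy

*Property* 6.2. The policy of a soft-greedy rule admits a sound bonus if and only if there is a finite convex function on $\mathbb R^A$ that has $\pi(q)$ as a subgradient at every $q$. Any sound bonus satisfies

$$b(q)=b(0)+\int_0^1\langle\pi(uq)-\pi(q),q\rangle\,du.$$

*Proof.* Equation 3 can be written as $\Psi(x)\ge\Psi(q)+\langle\pi(q),x-q\rangle$, which is the subgradient inequality. The convex function $u\mapsto\Psi(uq)$ then has derivative $\langle\pi(uq),q\rangle$ almost everywhere. Integrating gives the formula.

Conversely, given such a convex function $\Psi$, set $b(q)\doteq\Psi(q)-\langle\pi(q),q\rangle$. The subgradient inequalities at $q$ and $q+u\mathbf 1$ give $\Psi(q+u\mathbf 1)=\Psi(q)+u$. Hence $b$ is shift-invariant. It is also Borel and locally bounded, and Equation 3 holds. $\square$

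Softmax is the gradient of $\tau\log\sum_ae^{q_a/\tau}$, so its sound bonus is $\tau$ times its entropy, plus a constant. Any mismatch between the entropy coefficient and the policy temperature permits a cycle.

### 6.3 The Bonus for Resmax

Inverse gap weighting is known to be related to log-barrier regularization (Foster et al., 2020). The resmax bonus has a similar logarithmic form, and needs no root finding.

*Property* 6.3. Up to an additive constant, the unique sound bonus for resmax is

$$b_{\mathrm{rm}}(q)\doteq\eta\sum_a\left[\frac{\delta_a}{A\eta+\delta_a}-\log\Big(1+\frac{\delta_a}{A\eta}\Big)\right].\tag{8}$$

With the accumulating update and no bonus, the values of resmax increase to the optimal values of the MDP.

*Proof.* Let $H(\delta)\doteq\int_0^\delta\varphi=\eta\log(1+\delta/(A\eta))$. Then $H$ is concave and $b_{\mathrm{rm}}(q)=\sum_a[\delta_a\varphi(\delta_a)-H(\delta_a)]$. Let $x$ have gaps $\delta'_a$. Since $\pi(q)_a\ge\varphi(\delta_a)$,

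$$\begin{aligned}L_q(x)&=\max x-\sum_a\pi(q)_a\delta'_a+b_{\mathrm{rm}}(q)\\&\le\max x-\sum_a\big[H(\delta_a)+\varphi(\delta_a)(\delta'_a-\delta_a)\big]\\&\le\max x-\sum_aH(\delta'_a).\end{aligned}$$

Both inequalities are equalities when $q=x$, because the extra probability goes only to actions with zero gap. This proves Equation 3. Uniqueness follows from Property 6.2.

Subgradients of a convex function are monotone, so Theorem 3.1 also applies to accumulating resmax with $b=0$. The values increase to a limit $v_\infty$, the action-values converge to some $x_\infty$, and $q_k/k\to\alpha x_\infty$. An action that is not maximal in $x_\infty(s)$ has a gap in $q_k(s)$ that tends to infinity, so its probability tends to zero. Hence $v_\infty(s)=\max_ax_\infty(s,a)$, which is the Bellman optimality equation. $\square$

The first part of the proof applies to any nonincreasing $\varphi$ with values in $[0,1/A]$, using the corresponding $H$. It therefore also repairs the variants with higher powers of the gap, which Miahi et al. (2023, Appendix B.1) show can fail to be non-expansions.

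### 6.4 No Bonus Works for Mellowmax with Three or More Actions

*Property* 6.4. If $A\ge3$, the mellowmax policy has no sound bonus at any temperature.

*Proof.* Choose $q$ with at least three distinct entries. The mean of $q$ under probabilities proportional to $e^{\beta q_a}$ has positive derivative in $\beta$. The mellowmax value is the average of this mean over $\beta\in[0,1/\omega]$. Thus $0<\beta(q)<1/\omega$, and $\beta$ is smooth near $q$ by the implicit function theorem.

Write $\pi=\pi(q)$ and $C\doteq\operatorname{diag}(\pi)-\pi\pi^\top$. The Jacobian of the policy is

$$J=\beta C+(Cq)\nabla\beta^\top.$$

If a sound bonus existed, Property 6.2 would make $\pi$ a gradient near $q$, so $J$ would be symmetric. Since $Cq\ne0$, this makes $\nabla\beta$ a multiple of $Cq$.

Let $p_a\propto e^{q_a/\omega}$ be the gradient of the mellowmax value. Differentiating the equation that defines $\beta$ gives

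$$p-\pi=J^\top q=\beta Cq+(q^\top Cq)\nabla\beta.$$

So $p-\pi$ is also a multiple of $Cq$. Now $(Cq)_a=\pi_a(q_a-\langle\pi,q\rangle)$. Dividing by $\pi_a$ shows that $e^{(1/\omega-\beta)q_a}$ agrees with an affine function of $q_a$ at three distinct points. This contradicts strict convexity. $\square$

## 7 Noisy Evaluation and Decaying Step Sizes

The cycles in Theorem 3.1 start from a particular table, and the MDP depends on $\alpha$. We now show that, for a class of rules that includes two-action resmax, failure occurs from every initial table, even with decaying steps. Consider

$$q_{k+1}=q_k+\frac{x_k+\xi_k-q_k}{k+1},\tag{9}$$

where the errors $\xi_k$ are uniformly bounded and have mean zero given the past. This models synchronous Monte Carlo control.

We use Theorem 1 of Pemantle (1990) in the following local form. Suppose $q_{k+1}=q_k+(F(q_k)+\xi_k)/(k+1)$ with errors as above. Suppose $F$ is $C^2$ near a zero at which its Jacobian has an eigenvalue with positive real part. If the conditional expectation of $\max\{\langle\xi_k,w\rangle,0\}$ is bounded away from zero, uniformly over $k$ and unit vectors $w$, then $q_k$ converges to that zero with probability zero. For bounded, mean-zero errors, the last condition holds if their conditional covariances are uniformly positive definite.

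**Theorem 7.1.** *Run Equation 9 with a soft-greedy rule.*

*(a) If the rule is regularized-greedy, then $q_k\to q^*$ almost surely on every finite discounted MDP.*

*(b) Suppose the rule is continuous, $\Psi$ is a non-expansion, and the rule is $C^2$ near some $\bar q$ with $\nabla\Psi(\bar q)\ne\pi(\bar q)$. Then there is an MDP on which $q_k$ converges with probability zero from every $q_0$, whenever the conditional covariances of the errors are uniformly positive definite.*

*Proof.* Part (a) adapts the argument of Tsitsiklis (2002). Let $Bq\doteq r+\gamma P\Psi(q)$. Let $B_k$ be the affine evaluation operator for $q_k$ on action-value tables, with linear part $\gamma P_k$, where $P_k$ is stochastic. We have $B\ge B_k$, $Bq_k=B_kq_k$ and $B_kx_k=x_k$. For $d_k\doteq Bq_k-q_k$, these relations give

$$(k+1)d_{k+1}\ge(k+1)(B_kq_{k+1}-q_{k+1})=kd_k+(\gamma P_k-I)\xi_k.$$

By the strong law for bounded martingale differences, $d_k\ge-o(1)$ almost surely. Hence

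$$x_k=Bq_k+\sum_{i\ge1}(\gamma P_k)^id_k\ge Bq_k-o(1).$$

Also $x_k\le Bx_k$, which implies $x_k\le q^*$. Therefore $\|x_k-q^*\|_\infty\le\gamma\|q_k-q^*\|_\infty+o(1)$.

Let $u_k\doteq\|\frac1k\sum_{i<k}x_i-q^*\|_\infty$. Since $q_k=\frac1k\sum_{i<k}(x_i+\xi_i)$, we have $\|q_k-q^*\|_\infty=u_k+o(1)$. Thus

$$u_{k+1}\le\Big(1-\frac{1-\gamma}{k+1}\Big)u_k+\frac{o(1)}{k+1},$$

and $u_k\to0$.

For part (b), write $\pi=\pi(\bar q)$ and $p=\nabla\Psi(\bar q)$. Both vectors sum to one, by shift invariance in the case of $p$. They are distinct, so they are linearly independent. Choose an integer vector $m$ with $\langle\pi,m\rangle<0<\langle p,m\rangle$.

Arrange $n$ states in a ring, and let action $a$ move from $s$ to $s+m_a$ modulo $n$. Set $\gamma=1-n^{-2}$ and $r(s,a)=\bar q_a-\gamma\Psi(\bar q)$. Let $\Phi$ be the map $q_k\mapsto x_k$ in Equation 1. Its fixed points are the solutions of $q=r+\gamma P\Psi(q)$. By non-expansion there is only one, namely the table with every row equal to $\bar q$.

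Differentiating Equations 1 and 7 at this table gives

$$dv(s)=\langle p-\pi,dq(s)\rangle+\langle\pi,dx(s)\rangle,\qquad dx(s,a)=\gamma\,dv(s+m_a).$$

Let $z=e^{\mathrm i\vartheta}$ be the $n$-th root of unity with the smallest positive argument. Put $\hat p\doteq\sum_ap_az^{m_a}$ and $\hat\pi\doteq\sum_a\pi_az^{m_a}$. The perturbation $dq(s,a)=z^{s+m_a}$ is an eigenvector of the Jacobian of $\Phi(q)-q$, with eigenvalue

$$\frac{\gamma(\hat p-\hat\pi)}{1-\gamma\hat\pi}-1=-\frac{1-\gamma\hat p}{1-\gamma\hat\pi}=-\frac{-\mathrm i\vartheta\langle p,m\rangle+O(n^{-2})}{-\mathrm i\vartheta\langle\pi,m\rangle+O(n^{-2})}.$$

As $n\to\infty$, this tends to $-\langle p,m\rangle/\langle\pi,m\rangle>0$. Fix $n$ for which its real part is positive.

The table $q_k$ is the average of $\Phi(q_i)+\xi_i$ over $i<k$, and $\Phi$ is continuous. Almost surely, then, any limit of $q_k$ is the fixed point. By Pemantle's theorem, convergence to that point has probability zero. $\square$

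For $C^2$ rules with a monotone policy and a non-expansive operator, the two cases are exhaustive. Indeed, if $\nabla\Psi=\pi$ everywhere, monotonicity makes $\Psi$ convex, and Equation 3 follows.

**An illustrative example.** Take resmax with two actions and no bonus. This rule is continuous, and its operator is the non-expansion $\Psi(q)=\max q-\eta\delta/(2\eta+\delta)$, where $\delta$ is the gap. At $\delta=2\eta$, we have $\pi=(3/4,1/4)$ and $p=(7/8,1/8)$. Let the better action move one step forward on the ring, and the other five steps back. The policy drifts backward at rate $1/2$, while the linearized operator drifts forward at rate $1/4$. Evaluation then corrects slowly varying errors in the wrong direction. The bonus in Equation 8 makes the two vectors equal.

## 8 Conclusion

We classified the shift-invariant soft-greedy rules for which tabular policy iteration with a fixed step size converges on every finite discounted MDP. They are exactly the rules that improve the policy at every step. With averaged action-values, this forces regularized policy iteration. With summed action-values, it forces a monotone policy and a constant bonus. Non-expansion does not suffice for either mellowmax or resmax under averaging. The classification also separates them: resmax has a closed-form sound bonus, and mellowmax with at least three actions has none.

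The counterexamples use discounts close to one, so an unsound rule may still converge at a given discount or on a given MDP. We have not treated updates along a single trajectory, or updates with longer memory such as momentum. Extending the classification to these updates is a natural next step.
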